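\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{\bf The Olkin and Rubin characterization on the homogeneous cones of rooted trees without independence of the sum and the quotient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boutouria, Hassairi and Massam characterize Wishart pairs by independent Cholesky entries, an invariant quotient, and independence of the sum and the quotient. On the real homogeneous cones of rooted trees with at least two vertices, we find all non-constant pairs having the first two properties, with no assumption of densities or moments. For these pairs one scalar regression can replace the third property. Examples show that finitely many covariances between the sum and bounded functions of the quotient cannot.
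\end{abstract}

\noindent{\small{\it Keywords:} homogeneous cone, Wishart distribution, Bartlett decomposition, orthogonal invariance, Mellin transform.}

\section{Introduction}

Two sample covariance matrices $X$ and $Y$ are often compared through their quotient $V$, obtained by standardizing $X$ with the Cholesky factor of $U=X+Y$. Under Gaussian sampling with a common covariance, $V$ is independent of $U$ and its law is orthogonally invariant. Covariance models with prescribed zeros lead to the Wishart distributions on homogeneous cones of Andersson and Wojnar \cite{AW}. Boutouria, Hassairi and Massam \cite[Theorem 3.2]{BHM} characterize these by three hypotheses: (i) the Cholesky factors of $X$ and $Y$ have independent entries, (ii) $U$ and $V$ are independent, and (iii) the quotients formed in certain subalgebras are orthogonally invariant.

In this paper we ask how much of (ii) is needed. We work on the cones of rooted trees with at least two vertices, which include the cones of positive definite matrices, and we list all non-constant pairs satisfying (i) and (iii). If the tree contains a chain of three vertices, these two hypotheses already force the Cholesky entries to have the normal and chi distributions of a Wishart pair. The only exceptions are the diagonal entries at the leaves, where just the law of a ratio is determined. If there is no such chain, one more family appears, in which these ratios have laws of hypergeometric or Kummer type. It follows that (ii) can be reduced to the constancy of $\E(\tr U\mid V)$. In the other direction, we construct smooth non-Wishart pairs with exponential tails which satisfy (i) and (iii), have the moments of a Wishart pair up to any given order, and make $U$ uncorrelated with any given finite family of bounded functions of $V$.

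We recall the earlier work. Lukacs \cite{Lu} proved that two independent non-constant positive variables whose sum and ratio are independent are gamma distributed with a common scale. Olkin and Rubin \cite{OR} obtained the matrix version by adding invariance of the quotient, and Casalis and Letac \cite{CL} treated symmetric cones. Later authors exchanged invariance for regular densities: see Bobecka and Weso\l owski \cite{BW}, Hassairi, Lajmi and Zine \cite{HLZ}, Boutouria \cite{Bo} and Ko\l odziejek \cite{Kol}. All these results keep (ii), and we know of no earlier classification in which it is removed. In dimension one, the law of a ratio does not identify its terms. Examples go back to Mauldon \cite{Ma} and Laha \cite{La}, and our Lemma \ref{scalar} is a refinement of this phenomenon. Kotlarski \cite{Kot} showed that two ratios with a common denominator do identify their terms, and we use his lemma. Section 2 fixes the setting. Section 3 contains the theorems and their proofs.

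\section{Wishart pairs on homogeneous cones}

Throughout, $(I,\preceq)$ is a finite poset with at least two elements and a greatest element $r$, such that each set $I_{i\preceq}=\{j:\ i\preceq j\}$ is a chain. Thus $I$ is a tree rooted at $r$. The chain condition says that the Vinberg product $TT^*$ is the ordinary matrix product, which is the situation adopted in \cite{BHM} after Proposition 2.1. Other posets are not treated here. Let $\wp$ be the set of minimal elements and put $d_i=|I_{i\preceq}|-1$. The \emph{height} of $I$ is $1+\max_i d_i$.

Let $\mathcal T_l^+$ be the group of real matrices $T=(t_{jk})$ with positive diagonal and $t_{jk}=0$ unless $k\preceq j$. Its unit is $e$. The map $T\mapsto TT^*$ is a diffeomorphism onto a homogeneous cone $\mathcal P$. For $X,Y\in\mathcal P$ we always write
\[
X=TT^*,\quad Y=MM^*,\quad U=X+Y=WW^*,\quad V=W^{-1}X(W^{-1})^*,\quad R=T^{-1}M,
\]
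with $T,M,W\in\mathcal T_l^+$. Replacing $T$ and $M$ by their principal submatrices on the chain $I_{i\preceq}$ defines in the same way a quotient $V_{i\preceq}$ of order $d_i+1$. A random symmetric matrix is called \emph{invariant} if its law is preserved under conjugation by every rotation. The three hypotheses are:

\begin{itemize}
\item[(i)] the variables $t_{jk}$, $m_{jk}$, $k\preceq j$, are mutually independent;
\item[(ii)] $U$ and $V$ are independent;
\item[(iii)] $V_{i\preceq}$ is invariant for every $i\in\wp$.
\end{itemize}

In (iii) we take the group $K_i$ of \cite{BHM} to be the orthogonal group of the subalgebra, as in the introduction and the main proof of that paper. Invariance is required there at certain separators too. This makes no difference, since all solutions found below have $V_{i\preceq}$ invariant for every $i\in I$.

\begin{example}\label{chain}
If $I=\{1,\dots,n\}$ with the usual order, $\mathcal P$ is the cone of positive definite matrices, the height is $n$, and (iii) says that $V$ is invariant.
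\end{example}

\begin{example}
If $I=\wp\cup\{r\}$, the height is $2$. The cone consists of the positive definite matrices whose off-diagonal entries vanish outside row and column $r$.
\end{example}

We call $(X,Y)$ a \emph{Wishart pair} if (i) holds and, for some $s_j,p_j,q_j>0$,
\begin{equation}\label{bart}
t_{jk},\,m_{jk}\sim N(0,s_j)\quad(k\prec j),\qquad
t_{jj}^2\sim s_j\chi^2_{p_j},\qquad m_{jj}^2\sim s_j\chi^2_{q_j}.
\end{equation}
These are the standard Wishart laws of \cite{AW,BHM}, up to a common diagonal scaling, which (i)--(iii) cannot detect. The general Wishart law on $\mathcal P$ is obtained by multiplying $T$ on the left by a fixed element of $\mathcal T_l^+$. Under any such law, $X_{ii}$ is therefore gamma distributed for $i\in\wp$.

We say that $X$ in \eqref{bart} is a \emph{balanced} Wishart matrix if $p_j=p+d_j$ for some $p>0$ and all $j$. The pair is balanced if also $q_j=q+d_j$. In Example \ref{chain}, Bartlett's decomposition identifies the balanced laws with the ordinary nonsingular Wishart laws with diagonal scale.

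\begin{prop}\label{basic}
a) $V$ and $R$ determine each other.

b) Multiplying $T$ and $M$ on the left by the same positive diagonal matrix $D$ changes $W$ to $DW$ and preserves $R$, $V$ and all $V_{j\preceq}$. Hence, for $i\in\wp$, these matrices and the entries of $W$ other than $w_{ii}$ depend on $(t_{ii},m_{ii})$ only through $R_{ii}=m_{ii}/t_{ii}$.

c) A Wishart pair satisfies (ii). If it is balanced, every $V_{i\preceq}$ is invariant.
\end{prop}

\begin{proof}
If $e+RR^*=LL^*$ with $L\in\mathcal T_l^+$, then $W=TL$ and $V=(L^*L)^{-1}$. Conversely,
\begin{equation}\label{AB}
V=AA^*,\qquad e-V=BB^*,\qquad R=A^{-1}B,
\end{equation}
where $A=W^{-1}T$ and $B=W^{-1}M$ lie in $\mathcal T_l^+$. This gives a). The first part of b) is immediate. For the second, divide row $i$ by $t_{ii}$ and note that this row has only its diagonal entry.

For a Wishart pair, $X$ has density proportional to $\Delta(X)\exp(-\sum_j X_{jj}/2s_j)$, where $\Delta(X)$ is a product of powers of the $t_{jj}$, and similarly for $Y$. We have $\Delta(WVW^*)=\Delta(U)\Delta(V)$, and the Jacobian of $(U,V)\mapsto(X,Y)$ depends only on $U$. So the density of $(U,V)$ factorizes. In the balanced case $V_{i\preceq}$ has a matrix beta law \cite[Theorem 3.3.1]{Mu}. Its density at $v$ is proportional to a product of powers of $\det v$ and $\det(e-v)$, and is thus invariant.
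\end{proof}

One more notation is needed. For $v\ge0$ and $h>0$, write $(t,\tau)\sim\B(v,h)$ if $t$ and $\tau>0$ are independent, $t\sim N(0,v)$ and $\tau^2\sim v\chi^2_{h/v}$. For $v=0$ this means $t=0$ and $\tau^2=h$. Let $(t,\tau)\sim\B(v_1,h_1)$ and $(m,\mu)\sim\B(v_2,h_2)$ be independent, with $v_1+v_2>0$. Put $p=h_1/v_1$, $q=h_2/v_2$ and $\kappa=v_1/v_2$ whenever these are defined. The density $f$ of $c=\mu/\tau$ with respect to $dc/c$ is proportional to
\begin{equation}\label{three}
c^q(1+\kappa c^2)^{-(p+q)/2},\qquad c^q e^{-h_1c^2/(2v_2)},\qquad c^{-p}e^{-h_2/(2v_1c^2)},
\end{equation}
according as $v_1v_2>0$, $v_1=0$ or $v_2=0$. In each case $cf'(c)/f(c)$ is a rational function of $c^2$ with exactly one pole on the Riemann sphere, at $-v_2/v_1$.

\section{Main results}

We first list the pairs that remain when (ii) is removed.

\begin{theorem}\label{class}
Suppose that $(X,Y)$ satisfies (i) and is not almost surely constant. Then (iii) holds if and only if one of the following occurs.
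\begin{itemize}
\item[(A)] For some $p,q>0$, the rows $j\notin\wp$ satisfy \eqref{bart} with $p_j=p+d_j$ and $q_j=q+d_j$. For $i\in\wp$, the ratio $m_{ii}^2/t_{ii}^2$ is distributed as a ratio $\chi^2_{q+d_i}/\chi^2_{p+d_i}$ of independent variables.
\item[(B)] The height is $2$, and there are distinct $v_1,v_2\ge0$ and numbers $h_1,h_2>0$ such that, for every $i\in\wp$,
\begin{equation}\label{two}
\begin{gathered}
(t_{ri},t_{rr})\sim\B(v_1,h_1),\qquad (m_{ri},m_{rr})\sim\B(v_2,h_2),\\
\PP(m_{ii}/t_{ii}\in da)\ \propto\ \frac{a}{1+a^2}\,\PP(m_{rr}/t_{rr}\in da).
\end{gathered}
\end{equation}
\end{itemize}
\end{theorem}

The next theorem gives three substitutes for (ii).

\begin{theorem}\label{upper}
A non-constant pair satisfying (i) and (iii) is a balanced Wishart pair as soon as one of the following holds:
\begin{itemize}
\item[a)] $\tr U$ is integrable and $\E(\tr U\mid V)$ is constant;
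\item[b)] for every $i\in\wp$, $X_{ii}+Y_{ii}$ is independent of $Y_{ii}/X_{ii}$;
\item[c)] the height is at least $3$ and $Y$ is a balanced Wishart matrix.
\end{itemize}
\end{theorem}

The following examples limit further improvement. Condition a) cannot be reduced to finitely many covariances with bounded functions of $V$, no element of $\wp$ can be omitted from b), and the bound on the height in c) is sharp.

\begin{theorem}\label{lower}
1) Let $(X^\circ,Y^\circ)$ be a balanced Wishart pair, $i\in\wp$, $N\ge1$, and let $\psi_1,\dots,\psi_N$ be bounded Borel functions. By changing only the laws of $t_{ii}$ and $m_{ii}$, one obtains a pair $(X,Y)$ satisfying (i) and (iii) such that:
\begin{itemize}
\item neither $X$ nor $Y$ has a Wishart law on $\mathcal P$;
\item $X$ and $Y$ have positive $C^\infty$ densities, and $\E e^{\varepsilon\tr U}<\infty$ for some $\varepsilon>0$;
\item $V$ has the law of $V^\circ$, and $(X,Y)$ has the moments of $(X^\circ,Y^\circ)$ up to order $N$;
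\item the entries of $W$ other than $w_{ii}$ are jointly independent of $V$;
\item $\operatorname{Cov}(U_{jk},\psi_l(V))=0$ for all $j,k,l$.
\end{itemize}

2) If the height is $2$, every balanced Wishart law is the law of $Y$ in a non-constant pair satisfying (i) and (iii) in which $X$ is not Wishart.
\end{theorem}

For positive definite matrices of order $n\ge3$, Theorem \ref{class} reads as follows. A non-constant pair with independent Cholesky entries has an invariant quotient exactly when it is an ordinary Wishart pair with common diagonal scale, except that $(t_{11},m_{11})$ may be replaced by any independent positive variables whose ratio has the same law. In particular, $V$ is a beta matrix. Hypothesis (i) is essential here: by Proposition \ref{basic} a), every law on $\{0<V<e\}$ arises from $X=e$ and a suitable $Y$.

The proofs rest on four lemmas. On $(0,\infty)\times\R\times(0,\infty)$ consider the vector field
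\[
\eta=ab\,\partial_a+(c^2-a^2)\,\partial_b-bc\,\partial_c,
\]
a form of the two-particle Toda flow. It is divergence free and annihilates $\delta=ac$ and $S=a^2+b^2+c^2$. Call a probability $\Lambda$ \emph{stationary} if $\int\eta\varphi\,d\Lambda=0$ for all $\varphi\in C^1_c$.

\begin{lemma}\label{rot}
Let $I=\{1,\dots,n\}$ be a chain. Put $a=R_{n-1,n-1}$, $b=R_{n,n-1}$, $c=R_{nn}$, so that
\begin{equation}\label{abc}
a=\frac{m_{n-1,n-1}}{t_{n-1,n-1}},\qquad b=\frac{m_{n,n-1}-a\,t_{n,n-1}}{t_{nn}},\qquad c=\frac{m_{nn}}{t_{nn}},
\end{equation}
and put $\omega=w_{n-1,n-1}^2/(t_{n-1,n-1}m_{n-1,n-1})$.

1) Suppose that (i) holds, $V$ is invariant, and the off-diagonal entries in row $n-1$ of $T$ and $M$ are square integrable. Then $1/t_{n-1,n-1}$, $1/m_{n-1,n-1}$ and $\omega$ are integrable, and the law of $(a,b,c)$ under $\omega\PP/\E\omega$ is stationary.

2) If $n=2$, $\omega$ is integrable and this law is stationary, then $V$ is invariant.
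\end{lemma}

\begin{proof}
Let $(\alpha_{jk})$ and $(\beta_{jk})$, $j,k\in\{1,2\}$, be the lower right blocks of $A$ and $B$ in \eqref{AB}. They are the Cholesky factors of the Schur complements $F$ and $G$ of the leading blocks of order $n-2$ in $V$ and $e-V$. We have
\[
a=\frac{\beta_{11}}{\alpha_{11}},\quad b=\frac{\beta_{21}-a\alpha_{21}}{\alpha_{22}},\quad
\omega=\frac1{\alpha_{11}\beta_{11}},\quad \delta^2=\frac{\det G}{\det F},\quad S=\tr(F^{-1}G).
\]
Rotate the last two coordinates of $V$ through an angle $\theta$. Both $F$ and $G$ are conjugated by this rotation, so $\det F$, $\delta$ and $S$ are constant. With a suitable orientation, $\dot F_{11}=2F_{12}$ and $\dot G_{11}=2G_{12}$, that is, $\dot\alpha_{11}=\alpha_{21}$ and $\dot\beta_{11}=\beta_{21}$. Hence $\dot a=\omega\sqrt{\det F}\,ab$. The constancy of $\delta$ and $S$ gives $\dot c$ and $\dot b$ where $b\ne0$, and then everywhere by continuity in $V$. The result is
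\begin{equation}\label{flow}
\frac d{d\theta}\,\frac{\varphi(a,b,c)}{\sqrt{\det F}}=\omega\,\eta\varphi(a,b,c).
\end{equation}

1) The average of $\alpha_{22}/\alpha_{11}=\sqrt{\det F}/F_{11}$ over a full turn is $1$, so $\E(\alpha_{22}/\alpha_{11})=1$. Now $\alpha_{22}=t_{nn}/w_{nn}\ge t_{nn}/\sqrt{U_{nn}}$. This positive lower bound depends only on row $n$, and $\alpha_{11}$ only on the earlier rows. Therefore $\E(1/\alpha_{11})<\infty$, and likewise $\E(1/\beta_{11})<\infty$.

Write $t,m,w$ for the diagonal entries of index $n-1$. We have shown that $w/t$ and $w/m$ are integrable. Since $w\ge t,m$, so are $m/t$ and $t/m$, and by independence so are $1/t$ and $1/m$. Finally $\omega\le U_{n-1,n-1}/(tm)$, which is integrable by independence and the assumption on the off-diagonal entries. Integrating \eqref{flow} over a full turn and applying Fubini's theorem gives $\E(\omega\,\eta\varphi)=0$.

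2) Here $(a,b,c)$ are smooth coordinates for $V=F$. Apply \eqref{flow} to $\varphi\sqrt{\det F}$. It shows that the rotational derivative of every $C^1_c$ function of $V$ has mean zero, which is invariance.
\end{proof}

The next lemma is the heart of the classification.

\begin{lemma}\label{key}
Let $a,\tau,\mu>0$ and $t,m$ be independent real variables, with $a$ non-constant. Put $b=(m-at)/\tau$ and $c=\mu/\tau$. The law $\Lambda$ of $(a,b,c)$ is stationary if and only if $a$ and $c$ have the same law and $(t,\tau)\sim\B(v_1,h_1)$, $(m,\mu)\sim\B(v_2,h_2)$ for some parameters with $v_1+v_2>0$.
\end{lemma}

\begin{proof}
$(\Leftarrow)$ Given $(a,\tau,\mu)$, the variable $b$ is centered normal with variance $(v_2+v_1a^2)/\tau^2$. In the three cases of \eqref{three}, it follows that the Lebesgue density of $\Lambda$ is proportional to
\[
\delta^{q-1}(1+\kappa S+\kappa^2\delta^2)^{-(p+q+1)/2},\qquad
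\delta^{q-1}e^{-h_1S/(2v_2)},\qquad \delta^{-p-2}e^{-h_2S/(2v_1\delta^2)}.
\]
Each depends only on $(\delta,S)$, so $\Lambda$ is stationary.

\smallskip
$(\Rightarrow)$ \emph{Step 1: symmetries.} Use the coordinates $(\delta,x,b)\in(0,\infty)\times\R^2$, where $x=a-c$. Then $\eta=(a+c)(b\partial_x-x\partial_b)$. Thus $(a+c)\Lambda$ is invariant under rotations of $(x,b)$, and hence under reflections. As $a+c=\sqrt{x^2+4\delta}$, the law $\Lambda$ is preserved by $b\mapsto-b$ and by the exchange of $a$ and $c$. In particular $a$ and $c$ have a common law $\pi$.

Rotation invariance also gives $\PP(b=0,\ a\ne c)=0$. The event $b=0$ depends only on $(a,t,m)$, and $\PP(c\ne a\mid a,t,m)>0$ because $c$ is non-constant. Hence $b\ne0$ almost surely. If $m$ and $t$ were both constant, the sign of $b$ would be a function of $a$, contrary to the symmetry. By their independence, there is then no $\alpha>0$ for which $m-\alpha t$ vanishes almost surely.

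In polar coordinates $x=\rho\cos\theta$, $b=\rho\sin\theta$, we can now write
\[
(a+c)\Lambda=\Pi(d\delta,d\rho)\,d\theta,
\]
with $\Pi$ a Radon measure on $(0,\infty)^2$.

\smallskip
\emph{Step 2: $\pi=f(a)\,da/a$ with $f$ continuous and positive.} On a half circle with $\delta,\rho$ fixed, $|d\theta|/(a+c)=|da|/(a|b|)$. For a nonnegative $\psi\in C_c((0,\infty)^2)$, compute the $a$-marginal of $\psi(|b|,c)\Lambda$ in two ways. This gives $\Phi(\alpha)\pi(d\alpha)=\Psi(\alpha)\,d\alpha/\alpha$, where
\[
\Phi(\alpha)=\E\,\psi\Big(\frac{|m-\alpha t|}\tau,\frac\mu\tau\Big),\qquad
\Psi(\alpha)=2\int\frac{\psi(\beta,\delta/\alpha)}\beta\,\Pi(d\delta,d\rho).
\]
Here $\beta=(\rho^2-(\alpha-\delta/\alpha)^2)_+^{1/2}$, and the integrand is zero where $\beta=0$. Both functions are continuous.

Let $\alpha_0$ be in the support of $\pi$. By Step 1 we can choose $\psi$ with $\Phi(\alpha_0)>0$. By independence, the support of $\Lambda$ then contains a point $(\alpha_0,b_0,c_0)$ with $\psi(|b_0|,c_0)>0$. The corresponding $(\delta_0,\rho_0)$ is in the support of $\Pi$, so $\Psi(\alpha_0)>0$. Thus $\pi$ has a positive continuous density near $\alpha_0$. Its support is open and closed in $(0,\infty)$, and the claim follows.

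\smallskip
\emph{Step 3: the moment of order $-2$.} Fix $\xi>0$ and put $J_1=(0,\xi)$, $J_2=(\xi,\infty)$. For $\varphi\in C_c^\infty(J_1\times J_2)$ define
\[
\nu_\varphi(\cdot)=\E[\varphi(a,c);\,b\in\cdot\,],\qquad
L\varphi=(a\partial_a-c\partial_c)\frac{\varphi}{c^2-a^2}.
\]
Stationarity, tested on $\psi(b)\varphi(a,c)/(c^2-a^2)$, gives $\nu_\varphi'=b\,\nu_{L\varphi}$ in the sense of distributions. By iteration every derivative of $\nu_\varphi$ is a Radon measure. So $\nu_\varphi$ has a $C^\infty$ density $n_\varphi$, which is even and integrable. The function $\mathcal M_\varphi(z)=\int|b|^zn_\varphi(b)\,db$, $-1<\re z\le0$, is continued by
\[
\mathcal M_\varphi(z)=\int_{|b|<1}|b|^z\big(n_\varphi(b)-n_\varphi(0)\big)db+\frac{2n_\varphi(0)}{z+1}+\int_{|b|>1}|b|^zn_\varphi(b)\,db.
\]
This is holomorphic for $-3<\re z<0$, $z\ne-1$, and continuous up to the imaginary axis. Integration by parts gives
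\[
\mathcal M_\varphi(-2)=\int\frac{n_\varphi(b)-n_\varphi(0)}{b^2}\,db=\int\frac{n_\varphi'(b)}b\,db=\E\,L\varphi(a,c).
\]
For imaginary $z$, independence gives
\[
\mathcal M_{g_1\otimes g_2}(z)=\E\big[g_1(a)|m-at|^z\big]\;\E\big[g_2(c)\tau^{-z}\big].
\]
The $2\times2$ minors of this bilinear form in $(g_1,g_2)$ vanish on the imaginary axis. By the reflection principle and the identity theorem they vanish at $z=-2$. Hence $\E\,L(g_1\otimes g_2)=u_1(g_1)u_2(g_2)$ for some real distributions $u_j$ on $J_j$.

Apply this to the two terms of $(c^2-a^2)\,g_1\otimes g_2$. With $D=a\,d/da$, and functions identified with distributions through $da/a$, we get
\begin{equation}\label{wr}
Df\otimes f-f\otimes Df=(a^2u_1)\otimes u_2-u_1\otimes(c^2u_2)\qquad\text{on }J_1\times J_2.
\end{equation}

\smallskip
\emph{Step 4: $f$ has one of the forms \eqref{three}.} Suppose that $Df=\lambda f$ on $J_2$. The left side of \eqref{wr} is then $(Df-\lambda f)\otimes f$. It is not zero, since no power of $a$ is integrable for $da/a$ at both $0$ and $\infty$. So the right side has rank one. This requires $a^2u_1\in\R u_1$ or $c^2u_2\in\R u_2$, so $u_1$ or $u_2$ is a multiple of a Dirac mass. Then $Df-\lambda f$ on $J_1$, or $f$ on $J_2$, is a nonzero multiple of a Dirac mass. Both contradict the continuity of $f$.

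Thus $f$ and $Df$ are linearly independent on $J_2$. Testing \eqref{wr} against two functions dual to them gives $Df=\ell_1(a^2)u_1$ and $f=\ell_2(a^2)u_1$ on $J_1$, with $\ell_1,\ell_2$ real and affine. Hence
\begin{equation}\label{pearson}
\ell_2(a^2)\,Df=\ell_1(a^2)\,f
\end{equation}
on $(0,\xi)$. The pairs $(\ell_1,\ell_2)$ satisfying \eqref{pearson} there form a nonzero subspace of $\R^4$, decreasing in $\xi$. So one nonzero pair works on all of $(0,\infty)$, and its $\ell_2$ is nonzero.

If $\ell_2$ had a positive root $\gamma$, then $f$ would be a multiple of $a^\lambda|a^2-\gamma|^\beta$ on each side of $\sqrt\gamma$. Step 2 would force $\beta=0$, contradicting integrability. So $\ell_2$ has a negative root, is constant, or has the root $0$. Solving \eqref{pearson} gives the three forms \eqref{three}, whose parameters are positive by integrability.

\smallskip
\emph{Step 5: $f$ determines the variables up to scale.} By the first part of the proof there is a stationary law $\Lambda^\circ$ with the same $f$, built from variables $t^\circ,\tau^\circ,m^\circ,\mu^\circ$ of the asserted kind. For compact $K\subset(0,\infty)$, integrate $1_K(\delta)|x|^z$ against $(a+c)\Lambda$:
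\[
\int_K\int_\R|x|^zf(a)f(c)\,dx\,\frac{d\delta}\delta
=2\sqrt\pi\,\frac{\Gamma((z+1)/2)}{\Gamma(z/2+1)}\int1_K(\delta)\rho^z\,d\Pi .
\]
By \eqref{three}, $f(a)f(c)=O((1+|x|)^{-\varepsilon})$ for some $\varepsilon\in(0,1)$. Both sides therefore converge absolutely on $\re z=-1+\varepsilon/2$, where the gamma factor has no zero. Uniqueness of the Mellin transform shows that $f$ determines $\Pi$. So $\Lambda=\Lambda^\circ$.

Conditioning on $a$ and using weak continuity, we find for every $\alpha>0$ that
\[
\Big(\frac{m-\alpha t}\tau,\frac\mu\tau\Big)\overset{d}{=}\Big(\frac{m^\circ-\alpha t^\circ}{\tau^\circ},\frac{\mu^\circ}{\tau^\circ}\Big).
\]
Kotlarski's lemma \cite{Kot} states that, for independent $Z_1,Z_2,Z_3$, the law of $(Z_1-Z_3,Z_2-Z_3)$ determines their laws up to a common shift, provided its characteristic function has no zero. Apply it to the logarithms of $|m-\alpha t|$, $\mu$ and $\tau$. The proviso holds because $\Gamma$ has no zeros. The shift is fixed by the law of $\tau$, so it does not depend on $\alpha$, and we absorb it in $(v_1,h_1,v_2,h_2)$.

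For imaginary $z$ we also have $\E[\operatorname{sgn}(m-\alpha t)|m-\alpha t|^z]\,\E\tau^{-z}=0$ and $\E\tau^{-z}\neq0$. Hence $m-\alpha t$ is symmetric, and so has law $N(0,v_2+\alpha^2v_1)$. Letting $\alpha\to0$ and $\alpha\to\infty$ identifies $m$ and $t$.
\end{proof}

\begin{lemma}\label{ind}
Let $I=\{1,\dots,n\}$ be a chain, and let $(X,Y)$ be a non-constant pair satisfying (i) and (iii). If $n=2$, then \eqref{two} holds with $v_1+v_2>0$, and for $v_1=v_2$ this is case (A). If $n\ge3$, then (A) holds.
\end{lemma}

\begin{proof}
If $V_{11}=1/(1+R_{11}^2)$ were constant, invariance would make $V$ a constant scalar matrix. Then $M$ would be a constant multiple of $T$, and both would be constant by independence. So $R_{11}$ is non-constant. The leading blocks of $V$ are the quotients of the leading blocks of $X$ and $Y$. The hypotheses therefore pass to the leading blocks of order at least $2$.

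The weight $\omega$ depends only on the first $n-1$ rows. Under $\omega\PP/\E\omega$, row $n$ keeps its law and remains independent of $a$. By \eqref{abc}, Lemma \ref{key} thus applies to the law in Lemma \ref{rot} whenever $a$ is non-constant. For $n=2$ we have $\omega=a+1/a$, and we obtain \eqref{two}. When $v_1=v_2$, \eqref{three} shows that this is (A).

Let $n\ge3$ and argue by induction. Row $n-1$ of $T$ and of $M$ has centered normal off-diagonal entries of variances $v_1$ and $v_2$ respectively. Its diagonal entries $t$ and $m$ are distributed as the second components of $\B(v_1,h_1)$ and $\B(v_2,h_2)$. Exchanging $X$ and $Y$ if necessary, assume $v_2>0$, and put $\kappa=v_1/v_2$. Under $\PP$, the ratio $a=m/t$ has a density $f_0$ given by \eqref{three}, and Lemmas \ref{rot} and \ref{key} apply.

\smallskip
\emph{The variances agree.} The number $w_{n-1,n-1}$ is the distance from row $n-1$ of the matrix $(T\ M)$ to the span of the earlier rows. Hence $w_{n-1,n-1}^2=t^2+m^2+\zeta$, where $\zeta\ge0$ is integrable and independent of $(t,m)$. So
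\[
\E(\omega\mid a)=a^{-1}\big(1+a^2+\E\zeta\;\E(t^{-2}\mid a)\big).
\]
If $v_1>0$, then given $a$, the variable $t^2$ is gamma with rate $(1+\kappa a^2)/(2v_1)$ and shape $(p+q)/2$, in the notation of \eqref{three}. Here $p,q>1$, because $1/t$ and $1/m$ are integrable. If $v_1=0$, then $t$ is constant. In both cases $\E(t^{-2}\mid a)$ is a finite multiple of $1+\kappa a^2$. The weighted density of $a$ is thus proportional to
\[
f(a)=f_0(a)\,a^{-1}\big(1+\gamma+(1+\gamma\kappa)a^2\big),\qquad\gamma\ge0.
\]
If $\kappa\ne1$, then $af'/f$, as a function of $a^2$, has the two distinct poles $-1/\kappa$ and $-(1+\gamma)/(1+\gamma\kappa)$, the first being $\infty$ if $\kappa=0$. But by Lemma \ref{key}, $f$ has one of the forms \eqref{three}, which have only one pole.

Hence $\kappa=1$, the leading blocks of order $n-1$ are of type (A), and $f(a)\propto a^{q-1}(1+a^2)^{-(p+q-2)/2}$. Lemma \ref{key} now gives, for some $s_n>0$,
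\[
t_{n,n-1},\,m_{n,n-1}\sim N(0,s_n),\qquad t_{nn}^2\sim s_n\chi^2_{p-1},\qquad m_{nn}^2\sim s_n\chi^2_{q-1}.
\]

\smallskip
\emph{The rest of row $n$.} Form a second pair by replacing $t_{nk}$ and $m_{nk}$, $k\le n-2$, by independent $N(0,s_n)$ variables. It is of type (A), so its quotient is invariant by Proposition \ref{basic}. Let $V_0,B_0,R_0$ be the leading blocks of order $n-1$ of $V,B,R$, and let $y=(R_{n1},\dots,R_{n,n-1})$. The variable
\begin{equation}\label{common}
\big(V_0,\ R_{n,n-1}/B_{n-1,n-1}\big)
\end{equation}
is the same for the two pairs.

Conjugate $V$ by $O=\operatorname{diag}(o,1)$, $o\in SO(n-1)$. The new Cholesky factors in \eqref{AB} are $OAO_1^*$ and $OBO_2^*$ for some orthogonal $O_j=\operatorname{diag}(o_j,1)$. So $R$ becomes $O_1RO_2^*$, and $y$ becomes $yo_2^*=yB_0^{-1}o^*\tilde B_0$, where $\tilde B_0$ is the new value of $B_0$. Since $\tilde B_0$ is lower triangular, \eqref{common} becomes $(oV_0o^*,\,yB_0^{-1}\xi)$, where $\xi$ is the last column of $o^*$. Any unit vector can occur as $\xi$. By invariance, $(V_0,yB_0^{-1}\xi)$ has the same law for both pairs. By the Cram\'er--Wold theorem so has $(V_0,yB_0^{-1})$, and therefore $(R_0,y)$.

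Now $t_{nn}y=(m_{nk})_{k<n}-(t_{nk})_{k<n}R_0$. The matrix $R_0$ is independent of row $n$. It is distributed as for a Wishart pair, so it has full support in the triangular group. By weak continuity the two conditional laws of $y$ agree at $R_0=\alpha e$ for every $\alpha>0$. Cancelling $t_{nn}$ by Mellin transforms, as in Step 5, gives $m_{nk}-\alpha t_{nk}\sim N(0,s_n(1+\alpha^2))$. Let $\alpha\to0$ and $\alpha\to\infty$ to conclude.
\end{proof}

The last lemma supplies the entries used in Theorem \ref{lower}. It borrows the Pad\'e approximation of a delay that is familiar from all-pass filters.

\begin{lemma}\label{scalar}
Let $x^\circ,y^\circ$ be independent gamma variables with a common scale, and let $\psi_1,\dots,\psi_N$ be bounded Borel functions. There exist independent non-gamma variables $x,y$, with positive $C^\infty$ densities on $(0,\infty)$ and a finite exponential moment, such that $y/x\overset d=y^\circ/x^\circ$ and, for $1\le l\le N$, the functions $x^l$, $y^l$ and $(x+y)\psi_l(y/x)$ have the same means as for $(x^\circ,y^\circ)$.
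\end{lemma}

\begin{proof}
Take the scale to be $1$. For even $n$, let $P_0$ be the polynomial of degree $n$ with $P_0(0)=1$ and $P_0(z)/P_0(-z)=e^{-z}+O(z^{2n+1})$. It is a rescaled reversed Bessel polynomial; its zeros are simple, non-real, and lie in $\re z>0$ \cite{Gr}. Let $P$ range over a small closed ball about $P_0$ among the real polynomials of degree $n$ with $P(0)=1$. By partial fractions,
\[
H(z)=\frac{P(z)}{P(-z)}=1+\int_0^\infty e^{-zu}K(u)\,du,
\]
where $|K(u)|\le Ce^{-\varepsilon u}$ and $H\ge\varepsilon$ on $[0,\infty)$, uniformly in $P$. For small $s>0$, let $\nu$ be the image of the signed measure $\delta_0+K(u)\,du$ under $u\mapsto s(1-u)$. Then
\[
\hat\nu(z):=\int e^{zu}\nu(du)=e^{sz}H(sz),\qquad\hat\nu(0)=1,\qquad\hat\nu(z)\hat\nu(-z)=1.
\]
Define the laws of $\log x$ and $\log y$ by convolving those of $\log x^\circ$ and $\log y^\circ$ with $\nu$.

\smallskip
\emph{Positivity.} Let $g(\ell)\propto\exp(\alpha\ell-e^\ell)$ be the density of $\log x^\circ$ or $\log y^\circ$. The function $g*\nu$ is smooth, and with $\xi=e^\ell$,
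\[
\frac{(g*\nu)(\ell+s)}{g(\ell)}-H(s\xi)=\int_0^\infty\Big(e^{\alpha su-\xi(e^{su}-1)}-e^{-\xi su}\Big)K(u)\,du.
\]
The bracket is bounded in modulus by $e^{\alpha su}$. For fixed $u$ it tends to $0$ with $s$, uniformly in $\xi$, because $(e^{su}-1)/(su)\to1$. By dominated convergence, for small $s$ the ratio on the left lies between two positive constants, uniformly in $\ell$ and $P$.

Thus $x$ and $y$ exist, and have positive smooth densities and an exponential moment. Their ratio has the required law since $\hat\nu(z)\hat\nu(-z)=1$. Their Mellin transforms vanish at the zeros of $P(sz)$, so they are not gamma.

\smallskip
\emph{The constraints.} Let $\rho$ be the image of $e^{(u+u')/2}\nu(du)\nu(du')$ under $(u,u')\mapsto u-u'$. It is even, and $\hat\rho(z)=\hat\nu(z+\frac12)/\hat\nu(z-\frac12)$. The function $\varphi(x,y)=(x+y)\psi_l(y/x)$ is homogeneous of degree one. Hence $\E\varphi(x,y)=\int F\,d\rho$, where $F$ is the even part of
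\[
w\mapsto\E\,\varphi(e^{w/2}x^\circ,e^{-w/2}y^\circ).
\]
This function is real analytic, since $w$ can be moved into the scale parameters of the gamma densities. For $F(w)=\cosh((l-\frac12)w)$ we have $\int F\,d\rho=\hat\nu(l)/\hat\nu(l-1)$. So all our constraints follow from
\begin{equation}\label{con}
\int F\,d\rho=F(0),\qquad F\in\mathcal F,
\end{equation}
where $\mathcal F$ is a finite-dimensional space of even real analytic functions that are $O(e^{N|w|})$. This space does not depend on $n$, $P$ or $s$.

Choose $n$ even and so large that no nonzero element of $\mathcal F$ is $O(w^{2n})$ at $0$. After adding monomials to $\mathcal F$, it has a basis $F_0,\dots,F_{n-1}$ with
\[
|F_j(w)-w^{2j}|\le Cw^{2j+2}e^{N|w|}.
\]
The integral of the right side against $|\rho|$ is $O(s^{2j+2})$. Let $\theta(z)=z+\log H(z)$, an odd function near $0$. Differentiating $\hat\rho(z)=\exp\{\theta(sz+s/2)-\theta(sz-s/2)\}$ at $0$, we obtain, uniformly in $P$,
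\[
s^{-2j-1}\Big(\int F_j\,d\rho-F_j(0)\Big)=\theta^{(2j+1)}(0)+O(s),\qquad 0\le j<n.
\]
Write this as $\Theta_s(P)=\Theta_0(P)+O(s)$ in $\R^n$. Both maps are continuous, and $\Theta_0(P_0)=0$.

The differential $J$ of $\Theta_0$ at $P_0$ is invertible. Indeed, if $Q(0)=0$, $\deg Q\le n$ and $JQ=0$, then $Q(z)P_0(-z)-Q(-z)P_0(z)=O(z^{2n+1})$, so this polynomial is zero. As $P_0(z)$ and $P_0(-z)$ are coprime, $P_0$ divides $Q$, whence $Q=0$. For a sufficiently small ball and then sufficiently small $s$, the map $P\mapsto P-J^{-1}\Theta_s(P)$ sends the ball into itself. Brouwer's theorem gives a $P$ with $\Theta_s(P)=0$, which is \eqref{con}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{class}]
Case (A) implies (iii) by Proposition \ref{basic}. Case (B) implies (iii) by Lemma \ref{key} and Lemma \ref{rot} 2), since $\omega=a+1/a$.

Conversely, assume (iii). Every entry of $T$ and $M$ belongs to the submatrix on some chain $I_{i\preceq}$, $i\in\wp$. So on one such chain the pair is non-constant. By Lemma \ref{ind}, $m_{rr}/t_{rr}$ is then non-constant, and the lemma applies to all these chains. The parameters $(v_1,h_1,v_2,h_2)$ of row $r$ are determined by the laws of $t_{rr}$ and $m_{rr}$, so they are common to the chains. If $v_1\ne v_2$, every chain has two elements and (B) holds. If $v_1=v_2$, every chain is of type (A), with the same $p$ and $q$. Each $s_j$ is determined by the law of $t_{jj}$, so (A) holds on $I$.
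\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{upper}]
We must exclude (B), and show in case (A) that $x=t_{ii}^2$ and $y=m_{ii}^2$, $i\in\wp$, are gamma with a common scale and shapes $\alpha=(p+d_i)/2$ and $\beta=(q+d_i)/2$. In case (A), for imaginary $z$,
\begin{equation}\label{mel}
\E x^z\,\E y^{-z}=\frac{\Gamma(\alpha+z)\Gamma(\beta-z)}{\Gamma(\alpha)\Gamma(\beta)}\ne0.
\end{equation}
It therefore suffices that one of $x,y$ be gamma with the right shape. This proves c).

Under b), $y/x$ is non-constant and independent of $x+y$, so neither $x$ nor $y$ is constant. By Lukacs' theorem they are gamma with a common scale, and in case (A) their shapes are given by \eqref{mel}. In case (B), the density $f$ of $m_{ii}/t_{ii}$ is such that $af'/f$ has the two poles $a^2=-1$ and $a^2=-v_2/v_1$. This is impossible for a ratio of chi variables, by \eqref{three}.

Assume a). By Proposition \ref{basic}, $\E(U_{ii}\mid V)=\E(U_{ii}\mid R_{ii})$ for $i\in\wp$. In case (A), for $j\notin\wp$ the law of $(U_{jj},V)$ is the same as for a Wishart pair, so $\E(U_{jj}\mid V)$ is constant. The $R_{ii}$ are independent, and hence each $\E(x+y\mid y/x)$ is a constant $\gamma>0$. Then $\E(x\mid y/x)=\gamma/(1+y/x)$. Multiplying by $(x/y)^z$, evaluating the beta integral and using \eqref{mel}, we get
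\[
\E x^{1+z}=s(\alpha+z)\,\E x^z,\qquad s=\gamma/(\alpha+\beta).
\]
The law $g$ of $\log x$ therefore solves $g'=(\alpha-e^\ell/s)g$ in the sense of distributions. So $x$ is gamma with shape $\alpha$.

In case (B) we may assume $v_2>0$. Put $\kappa=v_1/v_2$, $a_i=R_{ii}$, $b_i=R_{ri}$, $c=R_{rr}$ and $\tau=t_{rr}$. Conditioning the normal vector $(t_{ri},m_{ri})$ on $m_{ri}-a_it_{ri}=b_i\tau$ gives
\[
\E(\tr U\mid R)=\sum_{i\in\wp}\phi_i(a_i)+\Big(1+c^2+\sum_{i\in\wp}\tilde\phi_i(a_i)b_i^2\Big)\E(\tau^2\mid R)
\]
for some functions $\phi_i,\tilde\phi_i$. Given $R$, the variable $\tau^2$ is gamma, or constant if $\kappa=0$, and for some $\gamma>0$
\[
\E(\tau^2\mid R)=\gamma\Big(1+\kappa c^2+\sum_{i\in\wp}\frac{\kappa b_i^2}{1+\kappa a_i^2}\Big)^{-1}.
\]
Given the $a_i$, the vector $((b_i),c)$ has a positive density. By continuity we may set all $b_i=0$, and find that $(1+c^2)/(1+\kappa c^2)$ is constant. Thus $v_1=v_2$, a contradiction.
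\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{lower}]
1) Define $\tilde\psi_l(u)=\E(\psi_l(V^\circ)\mid (R^\circ_{ii})^2=u)$. Take for $(t_{ii}^2,m_{ii}^2)$ the variables $(x,y)$ that Lemma \ref{scalar} provides for these functions, independent of the other entries. The pair is of type (A), and the first two assertions follow from the lemma.

Let $W^\flat$ be the family of entries of $W$ other than $w_{ii}$. By Proposition \ref{basic} b), $(W^\flat,V)$ has the same law as for the Wishart pair. This gives the law of $V$ and the fourth assertion.

A monomial of degree at most $N$ in $X$ expands into monomials in $T$ of even total degree in column $i$ and of degree at most $2N$ in $t_{ii}$. If the power of $t_{ii}$ is odd, some centered normal entry also has an odd power, and the mean is zero. The other terms involve only $\E x^l$ with $l\le N$. The same holds for $Y$, which completes the third assertion.

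For $j,k\ne i$, $U_{jk}$ is a function of $W^\flat$, so it is independent of $V$. For $j\ne i$ we have $U_{ji}=w_{ji}w_{ii}$, where $w_{ji}=(t_{ji}+R_{ii}m_{ji})/\sqrt{1+R_{ii}^2}$ is centered. Given $R_{ii}$, which is a function of $V$, the entry $w_{ii}$ is independent of $(W^\flat,V)$. Hence $\E(U_{ji}\mid V)=0$. Finally, $\E[U_{ii}\psi_l(V)]=\E[(x+y)\tilde\psi_l(y/x)]$, $\E U_{ii}$ and $\E\psi_l(V)$ all have their Wishart values. So the last covariances vanish too.

2) By diagonal scaling, take $Y$ with all $s_j=1$ and $q_j=q+d_j$. Fix $p>0$ and a positive $\kappa\ne1$. Let $\xi=\kappa\chi^2_{p+q}+\chi^2_2$, with independent summands. Choose independent entries
\[
t_{ri}\sim N(0,\kappa),\qquad t_{rr}^2\sim\kappa\chi_p^2,\qquad
\PP(t_{ii}^2\in dx)\propto x^{-(q+1)/2}\,\PP(\xi\in dx)\quad(i\in\wp).
\]
The last measure is finite, since $\xi$ dominates a multiple of $\chi^2_{p+q+2}$. As $m_{ii}^2\sim\chi^2_{q+1}$, the density of $m_{ii}/t_{ii}$ with respect to $da/a$ is proportional to
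\[
a^{q+1}\,\E e^{-a^2\xi/2}=\frac a{1+a^2}\;a^q(1+\kappa a^2)^{-(p+q)/2}.
\]
So (B) holds with $v_1=\kappa$ and $v_2=1$. If $t_{ii}^2$ were gamma, $\xi$ would be gamma as well. But the logarithmic derivative of the Laplace transform of $\xi$ has two poles. Hence $X$ is not Wishart.
\end{proof}

\end{document}
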